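# On the Worst-Case Cost of Truncation Rules and Diagonal Preconditioning in Truncated Newton Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—The running time of a truncated Newton method is governed by its total number of Conjugate Gradient (CG) steps. For linear classification, Galli and Lin recommend stopping CG by the quadratic rule of Nash and Sofer and preconditioning by $\alpha\,\mathrm{diag}(H)+(1-\alpha)I$. We determine, up to constant factors, the worst-case number of CG steps of this method with Armijo line search and a constant forcing term $\eta\in(0,1)$. We assume exact arithmetic, unrestricted dimension, and curvature between $1$ and a large number $\kappa$. Let $\rho=1+\alpha(\kappa-1)$. Reducing the optimality gap by a factor $\epsilon$ costs $\Theta(\kappa^{(5-\eta)/2}\rho^{1/2}\log(1/\epsilon))$ CG steps with the quadratic rule and $\Theta(\kappa^2\rho\log(1/\epsilon))$ with the residual rule. Thus the forcing term enters the exponent, and preconditioning reverses the ranking of the two rules. The smallest worst-case cost of any truncation rule is $\Theta(\kappa\rho\log(1/\epsilon))$. All the lower bounds hold for logistic regression, provided that $\kappa$ is measured on the initial level set and the starting point is part of the instance.**

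***Index Terms*—Truncated Newton, Conjugate gradient, Lower bounds, Truncation criteria, Preconditioning, Logistic regression.**

## I. Introduction

A linear classifier is commonly trained by solving

$$\min_w\ f(w)=\tfrac12w^Tw+C\sum\nolimits_{i=1}^l\xi(y_iw^Tx_i),\tag{1}$$

where $C>0$, $y_i=\pm1$, and $\xi$ is the logistic loss $\log(1+e^{-t})$ or the l2 loss $\max(0,1-t)^2$. A truncated Newton method applies CG to each Newton equation, stops it early by a truncation rule, and searches along the resulting direction.

Galli and Lin [1] proved global linear convergence of this method and, for vanishing forcing terms, local superlinear convergence. These guarantees are the same for the residual rule and for the quadratic rule of [2]. Their experiments, which count CG steps, show large differences between the rules. On this evidence they recommend the quadratic rule, a forcing term capped at $1/2$, and the mixed diagonal preconditioner of [3]. The combination was adopted in LIBLINEAR.

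We ask what can be guaranteed about the quantity that those experiments measure. Table I gives the answer. Here the curvature lies in $[1,\kappa]$, $\eta$ is the forcing term, $\alpha$ is the weight of the Hessian diagonal in the preconditioner, and $\rho=1+\alpha(\kappa-1)$.

| Truncation rule | Any $\alpha\in[0,1]$ | $\alpha=0$ | Fixed $\alpha>0$ |
|---|---|---|---|
| (a) residual | $\kappa^2\rho$ | $\kappa^2$ | $\kappa^3$ |
| (b) quadratic | $\kappa^{(5-\eta)/2}\rho^{1/2}$ | $\kappa^{(5-\eta)/2}$ | $\kappa^{3-\eta/2}$ |
| (c) best possible | $\kappa\rho$ | $\kappa$ | $\kappa^2$ |

TABLE I: Worst-case order of the total number of CG steps, divided by $\log(1/\epsilon)$, for constant $\eta\in(0,1)$ and large $\kappa$.

The first contribution is the upper bounds. The bound for the quadratic rule uses an angle estimate for preconditioned CG in which $\kappa$ and $\rho$ add rather than multiply.

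The second and main contribution is the matching lower bounds. For $\eta=1/2$, the quadratic rule has exponent $9/4$ without preconditioning and $11/4$ with a fixed $\alpha>0$. The corresponding exponents of the residual rule are $2$ and $3$. The ranking changes at $\rho\asymp\kappa^{1-\eta}$. The lower bounds also hold for the adaptive forcing sequence of [1], so the setting recommended there can need $\Omega(\kappa^{11/4}\log(1/\epsilon))$ CG steps.

The third contribution is to realize these examples as logistic regression problems. In that version, $\kappa$ bounds the Hessian on the initial level set and the starting point is chosen with the data. We do not bound the number of instances or the size of the features. Our upper bounds cover the l2 loss, but we prove no lower bound for it.

Section II discusses earlier work and Section III specifies the method. Sections IV and V give the upper and lower bounds, and Section VI concludes. The technical constructions are in the appendices.

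## II. Related Works

The residual rule goes back to Dembo, Eisenstat and Steihaug [4], and the quadratic rule to Nash and Sofer [2]. The global rate in [1] comes from the common-directions framework of [5]. It counts outer iterations and does not depend on the truncation rule. Bounds on Hessian-vector products are known for modified Newton-CG methods under a Lipschitz Hessian, for example in [6]. We analyze the unmodified method without that assumption.

The closest cost analysis that we know is by Golikov and Kaporin [7]. They bound the total work through the largest ratio of CG steps to model decrease, and derive from it a rule similar to the quadratic one with $\eta=1$. We use the same accounting idea. They give no lower bound, and we are not aware of an earlier determination of the rates in rows (a) and (b).

Arjevani and Shamir [8] prove an $\Omega(\sqrt\kappa\log(1/\epsilon))$ second-order oracle bound for smooth strongly convex functions. De Klerk, Glineur and Taylor [9] find the exact worst case of exact line search along inexact gradients. It is attained by a zigzag on a quadratic, and it gives order $\kappa^2\log(1/\epsilon)$ iterations when the squared cosine between direction and gradient is of order $1/\kappa$. Our outer iterates follow a similar zigzag. The additional difficulty is that every direction must be produced by a long CG run that a given rule fails to stop, with a preconditioner computed from the Hessian.

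Three other tools have precedents. Prescribing CG convergence through a tridiagonal matrix goes back to Hestenes and Stiefel [10] and was developed by Meurant [11]. Prescribing the iterates and then interpolating an objective is the approach of Cartis, Gould and Toint [12]. Jambulapati et al. [13] show that Jacobi scaling can square a condition number, using blocks built from the identity and the all-ones matrix. We use such blocks in Section V-C.

## III. The Method and Its Cost

Fix $\eta,\gamma,\delta\in(0,1)$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $\eta,\gamma,\delta$, and use $\gtrsim$, $\asymp$ and $O(\cdot)$ in the same sense. All norms are Euclidean.

At the iterate $w_k$, let $g_k=\nabla f(w_k)$ and let $H_k$ be the Hessian or a generalized Hessian. The method of [1] performs three steps.

1. Form $M_k=\alpha\,\mathrm{diag}(H_k)+(1-\alpha)I$. We allow every $\alpha\in[0,1]$.
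2. Apply Preconditioned CG (PCG) to $H_ks=-g_k$ from $s=0$, with preconditioner $M_k$. Stop after $j_k\ge1$ steps, when the truncation rule holds or the residual vanishes. Call the result $s_k$.
3. Set $w_{k+1}=w_k+\omega_ks_k$, where $\omega_k$ is the largest $\omega\in\{1,\delta,\delta^2,\dots\}$ with

$$f(w_k+\omega s_k)\le f(w_k)+\gamma\omega g_k^Ts_k.\tag{2}$$

**Assumption 1.** *The function $f$ is differentiable and $1$-strongly convex, and $\nabla f$ is $\kappa$-Lipschitz on $\mathcal L_1=\{w:f(w)\le f(w_1)\}$. Every $H_k$ is symmetric with $I\preceq H_k\preceq\kappa I$.*

Both losses in (1) satisfy this assumption for a suitable $\kappa$. It implies $I\preceq M_k\preceq\rho I$, where $\rho=1+\alpha(\kappa-1)\le\kappa$. With $\Delta_k=f(w_k)-\min f$, the cost that we study is

$$W(\epsilon)=\sum\nolimits_{k:\ \Delta_k>\epsilon\Delta_1}j_k .$$

To state the rules, fix an outer iteration and drop $k$. Put $\hat H=M^{-1/2}HM^{-1/2}$ and $\hat g=M^{-1/2}g$. The spectrum of $\hat H$ lies in $[1/\rho,\kappa]$. The $j$th PCG iterate is $s^j=M^{-1/2}\hat s^j$, where $\hat s^j$ attains

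$$T_j=\max_{x\in\mathcal K_j}\big(-2\hat g^Tx-x^T\hat Hx\big),\qquad\mathcal K_j=\mathrm{span}\{\hat g,\dots,\hat H^{j-1}\hat g\}.\tag{3}$$

Thus $T_0=0$, and $T_j=-g^Ts^j=(s^j)^THs^j$ is twice the decrease of the quadratic model. With $\hat r^j=-\hat g-\hat H\hat s^j$, the two rules are

$$\text{residual: }\ \frac{\|\hat r^j\|}{\|\hat g\|}\le\eta,\qquad\quad\text{quadratic: }\ \frac{j\,(T_j-T_{j-1})}{T_j}\le\eta.\tag{4}$$

These are the ratios (27) and (20) of [1]. The adaptive variant replaces $\eta$ by

$$\eta_k=\min\{\eta,\ c_2\|g_k\|^{c_3}\},\qquad c_2,c_3>0.\tag{5}$$

## IV. Upper Bounds

### A. Three Properties of PCG

The vector $\hat s^j+\hat r^j/\kappa$ lies in $\mathcal K_{j+1}$. Inserting it in (3) gives

$$T_{j+1}-T_j\ge\|\hat r^j\|^2/\kappa,\qquad\text{and in particular}\quad T_1\ge\|g\|^2/(\kappa\rho).\tag{6}$$

The next two lemmas compare $T_j$ with the solution of a shifted system.

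**Lemma 1.** *Let $\sigma\ge0$ and let $\chi$ be the condition number of $\hat H+\sigma I$. If $j\ge\sqrt\chi$, then $T_j\ge0.9\,\hat g^T(\hat H+\sigma I)^{-1}\hat g$.*

*Proof.* Replacing $\hat H$ by $\hat H+\sigma I$ leaves $\mathcal K_j$ unchanged and does not increase the maximum in (3). By the Chebyshev bound for CG [14, Ch. 5], $j$ steps multiply the squared energy-norm error by at most

$$4\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{2j}\le4e^{-4j/\sqrt\chi}<0.1 .$$

The shifted maximum is therefore at least $0.9$ times its unconstrained value. □

**Lemma 2.** *Every PCG iterate $s=s^j$ with $j\ge1$ satisfies $(g^Ts)^2\ge\|g\|^2\|s\|^2/(\kappa+\rho)$.*

*Proof.* Let $\theta_1<\dots<\theta_j$ be the eigenvalues of the compression of $\hat H$ to $\mathcal K_j$. By the Gauss quadrature property of CG [15], there are weights $\mu_i>0$ such that $T_j=\sum_i\mu_i/\theta_i$ and $\hat g^Tp(\hat H)\hat g=\sum_i\mu_ip(\theta_i)$ for all polynomials $p$ of degree at most $2j-1$. Take

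$$\pi(\lambda)=\lambda\prod_{i\ge2}(\lambda-\theta_i)^2,\qquad p(\lambda)=\frac{1-\pi(\lambda)/\pi(-\theta_1)}{\lambda+\theta_1}.$$

Then $p$ is a polynomial of degree $2j-2$. Since $\pi(-\theta_1)<0$, we have $p(\lambda)\ge1/(\lambda+\theta_1)$ for $\lambda\ge0$. Moreover $p(\theta_i)\le1/\theta_i$ for all $i$, because $\pi(\theta_i)=0$ for $i\ge2$ and $\pi(\theta_1)\le-\pi(-\theta_1)$. Hence

$$T_j\ge\hat g^T(\hat H+\theta_1I)^{-1}\hat g=g^T(H+\theta_1M)^{-1}g\ge\frac{\|g\|^2}{\kappa+\theta_1\rho}.$$

We also have $\|s\|^2\le s^THs=T_j$ and $\|s\|^2\le\|\hat s^j\|^2\le T_j/\theta_1$. Therefore $T_j^2/\|s\|^2\ge\max\{1,\theta_1\}\,T_j\ge\|g\|^2/(\kappa+\rho)$. □

### B. The Total Number of CG Steps

**Theorem 1.** *Let Assumption 1 hold, let $\alpha\in[0,1]$ and $\epsilon\in(0,1/2]$, and let the forcing term be the constant $\eta$.*

*(a) The residual rule gives $W(\epsilon)\lesssim\kappa^2\rho\log(1/\epsilon)$.*

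*(b) The quadratic rule gives $W(\epsilon)\lesssim\kappa^{(5-\eta)/2}\rho^{1/2}\log(1/\epsilon)$.*

*(c) The rule that always stops after one step gives $W(\epsilon)\lesssim\kappa\rho\log(1/\epsilon)$.*

*Proof.* Put $D_k=1-\Delta_{k+1}/\Delta_k$. Then $D_k\le1$ and $D_k\le\log(\Delta_k/\Delta_{k+1})$. The sum of $D_k$ over the iterations counted in $W(\epsilon)$ is thus at most $1+\log(1/\epsilon)$, and it suffices to bound $j_k/D_k$. We drop $k$ and write $T=T_j$ for the final value.

By strong convexity, the nonnegative steps satisfying (2) form a bounded interval $[0,\bar\omega]$, with equality at $\bar\omega>0$. The corresponding segment lies in $\mathcal L_1$, so the Lipschitz bound gives $\bar\omega\ge2(1-\gamma)T/(\kappa\|s\|^2)$. The accepted step is at least $\min\{1,\delta\bar\omega\}$. Using $\Delta\le\|g\|^2/2$ and $\|s\|^2\le T$, we obtain

$$D\gtrsim\frac1{\|g\|^2}\min\Big\{T,\ \frac{T^2}{\kappa\|s\|^2}\Big\}\ge\frac{T}{\kappa\|g\|^2}.\tag{7}$$

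By (6) and Lemma 2, the first inequality also gives, for every truncation rule,

$$D\gtrsim\kappa^{-2}.\tag{8}$$

(a) For $0\le i<j$ we have $\|\hat r^i\|^2\ge\eta^2\|g\|^2/\rho$. By (6), $T\ge j\eta^2\|g\|^2/(\kappa\rho)$. Then (7) gives $j/D\lesssim\kappa^2\rho$.

(b) The rule fails at each step $1\le i<j$, so $T_i\ge(1+\eta/i)T_{i-1}\ge(1+1/i)^\eta T_{i-1}$. Multiplying these inequalities gives

$$T\ge\Big(\frac j{i+1}\Big)^\eta T_i\qquad(1\le i<j).\tag{9}$$

For $i=\lceil\sqrt{\kappa\rho}\,\rceil$, Lemma 1 with $\sigma=0$ gives $T_i\ge0.9T$. Either $j\le i$ or (9) applies, and in both cases $j\lesssim\sqrt{\kappa\rho}$.

Next take $m=\lceil\sqrt{1+\rho}\,\rceil$ and $\sigma=\kappa/\rho$. Lemma 1 gives

$$T_m\ge0.9\,g^T(H+\sigma M)^{-1}g\ge0.45\,\|g\|^2/\kappa .$$

It follows that $D\gtrsim\kappa^{-2}(j/(m+1))^\eta$, from (7) and (9) if $j>m$ and from (8) otherwise. Hence

$$j/D\lesssim\kappa^2j^{1-\eta}\rho^{\eta/2}\lesssim\kappa^{(5-\eta)/2}\rho^{1/2}.$$

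(c) Here $s$ is parallel to $M^{-1}g$, so $T^2/\|s\|^2\ge g^TM^{-1}g\ge\|g\|^2/\rho$. With (6) and (7), this gives $D\gtrsim1/(\kappa\rho)$. □

## V. Lower Bounds

**Theorem 2.** *There is $\kappa_0=\kappa_0(\eta,\gamma,\delta)$ such that, for all $\kappa\ge\kappa_0$, $\alpha\in[0,1]$ and $\epsilon\in(0,1/2]$, each of the following holds on some instance with $H_k=\nabla^2f(w_k)$.*

*(a) The residual rule has $W(\epsilon)\gtrsim\kappa^2\rho\log(1/\epsilon)$.*

*(b) The quadratic rule has $W(\epsilon)\gtrsim\kappa^{(5-\eta)/2}\rho^{1/2}\log(1/\epsilon)$.*

*(c) Every truncation rule has $W(\epsilon)\gtrsim\kappa\rho\log(1/\epsilon)$.*

*The instance can be chosen to be of either of two types:*

*(i) a $C^2$ function with $I\preceq\nabla^2f\preceq\kappa I$ everywhere, started at $w_1=0$;*

*(ii) a logistic regression problem (1) and a starting point $w_1$, with $\nabla^2f\preceq\kappa I$ on $\mathcal L_1$.*

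*Parts (a) and (b) also hold for the forcing sequence (5), with any given $c_2,c_3$.*

The instance depends on $\epsilon$, so the theorem is consistent with the local superlinear convergence proved in [1].

We first build a single Newton equation on which PCG runs for a long time. We then arrange that the line search leads to a reflected, slightly smaller copy of the same equation. Finally we construct an objective that generates this sequence. Throughout, $\Lambda$ is a large parameter that will be proportional to $\kappa$, and

$$\zeta=(1-\gamma)(1+\delta)/2\in\big(\delta(1-\gamma),\,1-\gamma\big).$$

### A. A Slow Newton Equation

The following proposition is proved in Appendix A. The terms $o(1)$ refer to $\Lambda\to\infty$ and are uniform in $\rho_0$.

**Proposition 1.** *There is $c_0=c_0(\eta,\gamma,\delta)\in(0,1/2]$ with the following property. Let $\Lambda$ be sufficiently large and $1\le\rho_0\le c_0\Lambda$. In each of the cases (a), (b), (c), there are diagonal matrices $H,M$ and a vector $g\ne0$ with*

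$$2I\preceq H\preceq\Lambda I,\qquad I\preceq M\preceq\rho_0I,$$

*such that $s=-H^{-1}g$ and $T=-g^Ts$ satisfy the following.*

*(P1) PCG with preconditioner $M$ first reaches $s$ at some step $N$. In cases (a) and (b), the respective ratio in (4) exceeds $\eta$ before step $N$ and is smaller than $\eta$ at step $N$. In case (c), $N=1$.*

*(P2) There are an orthogonal projector $\Pi$ commuting with $M$, a symmetric matrix $B$, and numbers $0<b\lesssim1$ and $\beta\ge1$ such that*

$$Bs=-g,\qquad B\Pi=b\Pi,\qquad b\|\Pi s\|^2=(\zeta+o(1))T.$$

*The eigenvalues of $B$ on $\ker\Pi$ are at least $\beta$ and at most $O(\Lambda)$.*

*(P3) $N\beta\gtrsim\Lambda\rho_0$ in case (a), $N\beta\gtrsim\Lambda^{(3-\eta)/2}\rho_0^{1/2}$ in case (b), and $N\beta\gtrsim\rho_0$ in case (c).*

We apply the proposition with

$$\rho_0=\min\Big\{c_0\Lambda,\ \frac{1+\alpha(\Lambda-1)}{1+\alpha}\Big\}.\tag{10}$$

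### B. Making the Equation Repeat

Let $\omega$ be the power of $\delta$ in $(\delta b/\Lambda,\,b/\Lambda]$. For large $\Lambda$ we have $\omega\le\delta$. Define

$$q=1-2\omega/\beta,\qquad R=I-2\Pi,\qquad A=\omega^{-1}B(I-qR).$$

Then

$$0<1-q\lesssim1/(\beta\Lambda).\tag{11}$$

The reflection $R$ commutes with $M$, $B$ and $A$, and $A$ is symmetric. On the range of $\Pi$, the matrix $A$ has the eigenvalue $(1+q)b/\omega\in[\Lambda,2\Lambda/\delta]$. On $\ker\Pi$ it equals $2B/\beta$. So $2I\preceq A\preceq O(\Lambda)I$.

Set $w_1=A^{-1}g$. From $Bs=-g$ we get $\omega s=-(I-qR)w_1$, that is, $w_1+\omega s=qRw_1$. Define

$$w_k=(qR)^{k-1}w_1,\quad g_k=(qR)^{k-1}g,\quad s_k=(qR)^{k-1}s,\quad H_k=R^{k-1}HR^{k-1}.\tag{12}$$

Then $g_k=Aw_k$ and $w_{k+1}=w_k+\omega s_k$, and $H_k$ depends only on the parity of $k$. The ratios (4) are invariant under scaling of $g$ and under orthogonal maps that commute with $M$. Hence (P1) holds for every $(H_k,M,g_k)$, with final iterate $s_k$.

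We check the line search on the quadratic $F(w)=\frac12w^TAw$. By (P2),

$$\omega s^TAs=(1-q)T+2qb\|\Pi s\|^2=(2\zeta+o(1))T.$$

Consequently

$$F(w_k+ts_k)-F(w_k)-\gamma tg_k^Ts_k=q^{2k-2}\,tT\Big[\frac t\omega\big(\zeta+o(1)\big)-(1-\gamma)\Big].\tag{13}$$

For large $\Lambda$, the choice of $\zeta$ makes this negative at $t=\omega$ and positive at $t=\omega/\delta$.

### C. Producing the Preconditioner from the Diagonal

So far $M$ is unrelated to $\mathrm{diag}(H_k)$. We correct this by replacing each coordinate with a block of $p=\lceil2\Lambda\rceil$ coordinates. Let $u=p^{-1/2}(1,\dots,1)^T\in\mathbb R^p$ and $E=I\otimes u$, so that $E^TE=I$.

Put $h_i=2+(1+\alpha)(M_{ii}-1)/\alpha$ if $\alpha>0$, and $h_i=2$ if $\alpha=0$. By (10),

$$h_i\in[2,\Lambda],\qquad\alpha h_i+1-\alpha=(1+\alpha)M_{ii}.$$

Let $Z_k$ be the diagonal matrix with entries $\big(h_i-(H_k)_{ii}/p\big)/(1-1/p)$. These lie in $[3/2,2\Lambda]$. Define

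$$\tilde H_k=EH_kE^T+Z_k\otimes(I-uu^T),\qquad\tilde A=EAE^T+2(I-EE^T).$$

All diagonal entries of $\tilde H_k$ in block $i$ equal $h_i$. The preconditioner formed by the method is therefore $\tilde M=(1+\alpha)M\otimes I$. Moreover,

$$\tilde H_kE=EH_k,\qquad\tilde ME=(1+\alpha)EM,\qquad\tilde AE=EA.$$

A scalar factor in the preconditioner changes neither the PCG iterates nor the ratios. Thus $E$ carries the whole construction of Section V-B into the larger space. The spectra of $\tilde A$ and $\tilde H_k$ lie in $[3/2,c_*\Lambda]$ for a constant $c_*=c_*(\eta,\gamma,\delta)$.

From now on we work in the larger space. We drop the tildes and write $w_k,g_k,s_k$ for $Ew_k,Eg_k,Es_k$.

### D. Constructing the Objective

We need a function that has the gradients of $F$ and the Hessians $H_k$ at the points $w_k$. The next two lemmas, proved in Appendix B, provide it and convert it into the form (1). Call $f$ a *ridge objective* if

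$$f(w)=\tfrac12\|w\|^2+\sum\nolimits_a\phi_a(a^Tw),$$

where the sum is over finitely many vectors $a$ and each $\phi_a$ is convex and $C^2$.

**Lemma 3.** *Let $A,H_1,\dots,H_K$ be symmetric with spectra in $(1,\Lambda_1]$, where $H_k$ depends only on the parity of $k$. Let $w_1,\dots,w_K$ be distinct points and let $\tau>0$. There is a ridge objective $f$ such that*

$$\nabla f(w_k)=Aw_k,\qquad\nabla^2f(w_k)=H_k\qquad(k\le K),$$

*and such that $|f(w)-\frac12w^TAw|\le\tau$ and $I\preceq\nabla^2f(w)\preceq6\Lambda_1I$ for all $w$.*

**Lemma 4.** *Let $f$ be a ridge objective on $\mathbb R^n$ and let $f^+(w,z)=f(w)+z^2/2$. On any closed ball, $f^+$ is a $C^2$ limit of functions $(w,z)\mapsto f_{\rm LR}(w,z+z_0)+\mathrm{const}$, where $z_0\in\mathbb R$ and $f_{\rm LR}$ is a logistic regression objective (1) on $\mathbb R^{n+1}$.*

*Proof of Theorem 2.* Take $\Lambda=\kappa/(7c_*)$. Then (10) gives $\rho_0\gtrsim\rho$. Let

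$$K=\Big\lceil\frac{\log(1/\epsilon)}{2\log(1/q)}\Big\rceil .$$

By (11), $K\gtrsim\beta\Lambda\log(1/\epsilon)$. For $k\le K$ we have

$$F(w_k)=q^{2k-2}F(w_1)>\epsilon F(w_1).\tag{14}$$

The construction is homogeneous in $g$. We scale $g$ so that $c_2\|g_k\|^{c_3}>\eta$ for all $k\le K$. Then (5) equals $\eta$ on these iterations.

*Type (i).* The points $w_k$ have different norms, so Lemma 3 applies with $\Lambda_1=c_*\Lambda$. It gives $f$ with $I\preceq\nabla^2f\preceq\frac67\kappa I$. At $w_k$, the method takes $N$ PCG steps and obtains $s_k$.

We have $|f-F|\le\tau$, and hence also $|\min f|\le\tau$. For small $\tau$, the finitely many strict inequalities obtained in (13) and (14) therefore carry over to $f$. So (2) accepts $\omega$ and rejects $\omega/\delta$, and by convexity it rejects all larger steps. The method visits $w_1,\dots,w_K$, and $\Delta_k>\epsilon\Delta_1$ at each of these points. Thus

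$$W(\epsilon)\ge NK\gtrsim N\beta\Lambda\log(1/\epsilon).\tag{15}$$

With (P3), this gives the three bounds. A translation moves $w_1$ to $0$.

*Type (ii).* The run on $f^+$ from $(w_1,0)$ is the same run with a zero coordinate appended. Choose a ball whose interior contains the first $K$ iterates and their trial points with steps $\omega$ and $\omega/\delta$. Take it large enough that $f^+>f^+(w_1,0)+1$ on its boundary. Apply Lemma 4 on this ball.

For a close enough approximation, the initial level set is convex and misses the boundary, so it lies inside the ball. The Hessian is then at most $\kappa I$ on that set. The minimum values of the approximations also converge to $\min f^+$.

We show by induction on $k\le K$ that the $k$th iterates of the approximations converge to $(w_k,0)$. If this holds for $k$, then the gradients, Hessians and preconditioners at these iterates converge too. The first $N$ PCG steps depend continuously on these data, because the limiting residuals before step $N$ are nonzero.

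In cases (a) and (b), the strict inequalities of (P1) eventually force exactly $N$ steps, and the directions converge to $(s_k,0)$. In case (c), the error after one step tends to zero. Further steps only reduce its energy norm, so the directions converge uniformly over all truncation rules. The strict Armijo inequalities then select the step $\omega$, which completes the induction.

Hence (15) holds for a close enough approximation. The method is invariant under translations and additive constants, so (15) holds for $f_{\rm LR}$ started at $(w_1,z_0)$. □

## VI. Conclusions

We determined the worst-case number of CG steps of the line-search truncated Newton method for the residual and quadratic rules, with a constant forcing term and any weight in the mixed diagonal preconditioner. The quadratic rule lets CG continue while the model decrease grows only like $j^\eta$. This can persist for order $\sqrt{\kappa\rho}$ steps in every outer iteration, which is why $\eta$ appears in the exponent.

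With a fixed $\alpha>0$, the quadratic rule has the better worst case, in agreement with the recommendation of [1]. Without preconditioning the residual rule has the better one, and preconditioning worsens the worst case of both. The gains observed in [1] from the quadratic rule alone, and from preconditioning, therefore cannot be explained by worst-case bounds in terms of $\kappa$.

Our examples are synthetic. We leave open whether the same exponents occur for the l2 loss, or for logistic regression started at the origin.

## Appendix A: Proof of Proposition 1

In case (c), take $H=B=\mathrm{diag}(2\rho_0,2)$, $M=H/2$, $\Pi=\mathrm{diag}(0,1)$, $b=2$ and $\beta=2\rho_0$. Let $s=\big(\sqrt{(1-\zeta)/\rho_0},\sqrt\zeta\big)^T$ and $g=-Hs$. Then $N=1$, $T=2$ and $b\|\Pi s\|^2=\zeta T$, so all the claims hold.

For the other cases we prescribe the model decrease of each CG step. The following lemma is a special case of the inverse constructions in [10], [11], together with the spectral bounds that we need.

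**Lemma 5.** *Let $L>0$ and $t_1,\dots,t_N>0$ with $t_{i+1}\le2t_i$. Put $U_j=\sum_{i\le j}1/t_i$. Define $\hat g=-\sqrt{Lt_1}\,e_1$ and a symmetric $N\times N$ matrix $\hat H$ by*

$$x^T\hat Hx=L\sum_{i=1}^N\frac{(y_i-y_{i+1})^2}{t_i},\qquad y_i=\sqrt{t_i}\,x_i,\quad y_{N+1}=0.$$

*Then CG on $(\hat H,\hat g)$ has $T_j=t_1+\dots+t_j$ and*

$$\hat s^j_i=\frac{T_j-T_{i-1}}{\sqrt{Lt_i}}\ \ (i\le j),\qquad\|\hat r^j\|^2=Lt_{j+1}\ \ (j<N),\qquad\hat r^N=0.\tag{16}$$

*The spectrum of $\hat H$ lies in $[L/(T_NU_N),\,6L]$.*

*Proof.* The matrix is tridiagonal with $\hat H_{j+1,j}=-L\sqrt{t_{j+1}/t_j}\ne0$. Hence $\mathcal K_j=\mathrm{span}\{e_1,\dots,e_j\}$. In the variables $d_i=y_i-y_{i+1}$, the objective in (3) is

$$\sum\nolimits_{i\le j}\big(2\sqrt L\,d_i-Ld_i^2/t_i\big).$$

It is maximized at $d_i=t_i/\sqrt L$, which gives $T_j$ and $\hat s^j$. For $1\le j<N$, the only nonzero entry of $\hat r^j$ is $-\hat H_{j+1,j}\hat s^j_j=\sqrt{Lt_{j+1}}$.

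For the upper spectral bound, use $d_i^2/t_i\le2x_i^2+4x_{i+1}^2$ with $x_{N+1}=0$. For the lower one, Cauchy–Schwarz gives $y_i^2\le T_N\,x^T\hat Hx/L$. Divide by $t_i$ and sum over $i$. □

*Step 1: the decreases.* Set $L=\Lambda/6$ and $N=\lfloor\sqrt{\eta\Lambda\rho_0}/5\rfloor$, and write $T=T_N$. In each case we also select an intermediate index $m$.

In case (a), let $m=\lceil\log_2(4\rho_0+1)\rceil$ and

$$t_i=2^{i-1}\ \ (i\le m),\qquad t_i=1\ \ (m<i\le N).$$

For large $\Lambda$ we have $\rho_0/N\le6\sqrt{c_0/\eta}$. Fix $c_0$ so that this is at most $\min\{1/9,(1-\zeta)/2\}$. Then $m\le2^m-1\le9\rho_0\le N$, and

$$T_m\ge4\rho_0,\qquad U_m\le2,\qquad N\le T\le2N,\qquad U_N\le N.$$

By (16), the residual ratio is at least $1$ before step $N$ and is zero at step $N$.

In case (b), let

$$t_i=i^\eta-(i-1)^\eta\ \ (i<N),\qquad t_N=\tfrac\eta2N^{\eta-1}.$$

This sequence decreases and satisfies $t_i\ge\frac\eta2i^{\eta-1}$. Hence

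$$N^\eta/2<T\le N^\eta,\qquad U_j\le\tfrac2\eta j^{2-\eta}.$$

For $j<N$, the quadratic ratio is $j\big(1-(1-1/j)^\eta\big)>\eta$. At step $N$ it is $\eta N^\eta/(2T)<\eta$. Put $m_0=\lceil\sqrt{1+\rho_0}\,\rceil$ and $m=\lceil12^{1/\eta}m_0\rceil$. For large $\Lambda$ we have $m<N$.

In both cases $TU_N\le2N^2/\eta\le2\Lambda\rho_0/25$. By Lemma 5, the spectrum of $\hat H$ lies in $[2/\rho_0,\Lambda]$.

In both cases we also have $T-T_{i-1}\ge\eta T/4$ for $i\le N/2$. By Cauchy–Schwarz, $\sum_{i\le N/2}1/t_i\ge\lfloor N/2\rfloor^2/T$. So (16) gives

$$\|\hat s^N\|^2\gtrsim TN^2/\Lambda\gtrsim\rho_0T.\tag{17}$$

*Step 2: the Hessian and the preconditioner.* Change to an orthonormal basis in which $\hat H=\mathrm{diag}(\lambda_i)$, and let $\sigma=\Lambda/\rho_0$. Call coordinate $i$ *low* if $\lambda_i\le\sigma$ and *high* otherwise. Set

$$(M_{ii},H_{ii})=\begin{cases}(\rho_0,\ \rho_0\lambda_i)&\text{if $i$ is low},\\(\Lambda/\lambda_i,\ \Lambda)&\text{if $i$ is high},\end{cases}\qquad g=M^{1/2}\hat g.$$

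These matrices satisfy the required bounds, and $M^{-1/2}HM^{-1/2}=\hat H$. So (P1) holds.

*Step 3: the low part of the gradient is large.* We use the subscripts lo and hi for the two parts of a vector. Write $T=T_{\rm lo}+T_{\rm hi}$, where $T_{\rm hi}=\sum_{i\text{ high}}\hat g_i^2/\lambda_i$.

In case (a), $T_{\rm hi}\le\|\hat g\|^2/\sigma\le\rho_0$. In case (b), the matrix $\hat H+\sigma I$ has condition number at most $1+\rho_0$, so Lemma 1 gives

$$T_{\rm hi}\le2\hat g^T(\hat H+\sigma I)^{-1}\hat g\le3T_{m_0}=3m_0^\eta .$$

In particular $T_{\rm hi}/T\lesssim\Lambda^{-\eta/2}$ in case (b). By the choices of $m$ and $c_0$, in both cases and for large $\Lambda$,

$$T_{\rm hi}\le T_m/4,\qquad T_{\rm hi}\le(1-\zeta)T/2.\tag{18}$$

By (16), $\|\hat s^m\|\le T_m\sqrt{U_m/L}$. Since $(\hat s^m)^T\hat H\hat s^m=T_m$, Cauchy–Schwarz on the two parts yields

$$T_m=-\hat g^T\hat s^m\le\|\hat g_{\rm lo}\|\,T_m\sqrt{U_m/L}+\sqrt{T_{\rm hi}T_m}.$$

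With (18), this gives $\|g_{\rm lo}\|^2=\rho_0\|\hat g_{\rm lo}\|^2\ge\rho_0L/(4U_m)$. Let $\Gamma=\|g_{\rm lo}\|^2/T$. The bounds of Step 1 now give

$$\Gamma\gtrsim\Lambda\rho_0/N\ \text{ in case (a)},\qquad\Gamma\gtrsim\Lambda^{1-\eta/2}\ \text{ in case (b)}.\tag{19}$$

In both cases $\Gamma\gtrsim\sqrt\Lambda$. Also $\Gamma\le\Lambda$, because $H\preceq\Lambda I$.

*Step 4: the matrix $B$.* By (17), $\|s\|^2\ge\|\hat s^N\|^2/\rho_0\gtrsim T$. On the other hand, $\|s_{\rm hi}\|^2=T_{\rm hi}/\Lambda\le T/\Lambda$. Hence, for large $\Lambda$,

$$b:=\zeta T/\|s_{\rm lo}\|^2\lesssim1 .$$

Put $v=g_{\rm lo}+bs_{\rm lo}$ and $\nu=-v^Ts_{\rm lo}=T_{\rm lo}-\zeta T$. By (18),

$$(1-\zeta)T/2\le\nu\le T,\qquad\|v\|^2=\|g_{\rm lo}\|^2-2bT_{\rm lo}+b\zeta T=(\Gamma+O(1))T.$$

Let $B$ equal $bI+vv^T/\nu$ on the low coordinates and $\Lambda I$ on the high ones. Then $Bs=-g$.

Let $\Pi$ be the orthogonal projector onto the vectors that are supported on the low coordinates and orthogonal to $v$. It commutes with $M$, because $M$ is a multiple of the identity on the low coordinates. We have $B\Pi=b\Pi$ and

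$$b\|\Pi s\|^2=b\|s_{\rm lo}\|^2-b\nu^2/\|v\|^2=\big(\zeta-O(1/\Gamma)\big)T.$$

On $\ker\Pi$, every eigenvalue of $B$ equals either $b+\|v\|^2/\nu\asymp\Gamma$ or $\Lambda$. Let $\beta$ be the smaller of these two numbers. Then $\beta\asymp\Gamma$, so (P2) holds. Property (P3) follows from (19) and $N\asymp\sqrt{\Lambda\rho_0}$. □

## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $G_0=H_k-I$ for even $k$ and $G_1=H_k-I$ for odd $k$. If $K=1$, take $G_0=G_1$. Choose $c\in(0,1)$ so small that

$$G_2=A-I-c(G_0+G_1)\succ0 .$$

Write each $G_i$ as $\sum_aaa^T$, where $a$ runs over the image under $G_i^{1/2}$ of an orthonormal basis. For almost every choice of the bases, the numbers $a^Tw_1,\dots,a^Tw_K$ are distinct for each $a$. Fix such a choice.

For $a$ in the decomposition of $G_i$, let $c_a=c$ if $i\in\{0,1\}$ and $c_a=1$ if $i=2$. Let $e_{a,k}=1$ if $i$ is the remainder of $k$ modulo $2$, and $e_{a,k}=0$ otherwise.

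Choose an odd, compactly supported $C^1$ function $\psi$ with $\psi'(0)=1$ and $-c\le\psi'\le1$. Such a function rises near $0$ and then returns slowly to zero. For $r>0$, put $\Psi_r(t)=r^2\int_{-\infty}^{t/r}\psi$. Since $\psi$ is odd, $\Psi_r$ has compact support. Both its support and its supremum norm shrink to zero with $r$. Define

$$\phi_a(t)=\tfrac12c_at^2+\sum_{k=1}^K(e_{a,k}-c_a)\,\Psi_r(t-a^Tw_k).$$

For small $r$, the terms of the sum have disjoint supports. Then

$$0\le\phi_a''\le2,\qquad\phi_a'(a^Tw_k)=c_aa^Tw_k,\qquad\phi_a''(a^Tw_k)=e_{a,k}.$$

Since $I+\sum_ac_aaa^T=A$, the resulting ridge objective has the required gradients and Hessians at the points $w_k$. It converges uniformly to $\frac12w^TAw$ as $r\to0$. Finally,

$$I\preceq\nabla^2f\preceq I+2(G_0+G_1+G_2)\preceq6\Lambda_1I.\qquad\square$$

*Proof of Lemma 4.* For the logistic loss, $\xi''$ is a probability density. Restrict $\phi_a''$ to a compact interval and extend it to a nonnegative continuous function with compact support. Its convolutions with $h^{-1}\xi''(\cdot/h)$ converge uniformly to it as $h\to0$.

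We replace these convolutions by Riemann sums and integrate twice. This shows that, on any ball, $f$ is a $C^2$ limit of functions

$$\tfrac12\|w\|^2+\sum\nolimits_j\mu_j\,\xi(x_j^Tw-b_j)+\ell^Tw+\mathrm{const},\qquad\mu_j>0.$$

It remains to remove the offsets, the linear term and the weights.

Put $\bar w=(w,z+z_0)$ and $\bar x_j=(x_j,-b_j/z_0)$. Then $\bar x_j^T\bar w=x_j^Tw-b_j-b_jz/z_0$. As $z_0\to\infty$, the function $\xi(\bar x_j^T\bar w)$ therefore tends to $\xi(x_j^Tw-b_j)$ in $C^2$ on the ball.

Fix a large $z_0$ and let $\bar\ell=(\ell,-z_0)$. Then

$$\tfrac12\|w\|^2+\tfrac12z^2+\ell^Tw=\tfrac12\|\bar w\|^2+\bar\ell^T\bar w+\mathrm{const}.$$

Since $\xi'(0)=-1/2$, the function $2\mu\,\xi(-\bar\ell^T\bar w/\mu)-2\mu\log2$ tends to $\bar\ell^T\bar w$ in $C^2$ on compact sets as $\mu\to\infty$. This replaces the linear term by one more weighted logistic loss.

Finally, approximate all the weights by positive integer multiples of a common $C>0$, and repeat each instance accordingly. The result has the form (1). The labels may be assigned arbitrarily, since only the products $y_ix_i$ enter the objective. □

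## References

[1] L. Galli and C.-J. Lin, "A study on truncated Newton methods for linear classification," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 33, pp. 2828–2841, 2022.

[2] S. G. Nash and A. Sofer, "Assessing a search direction within a truncated-Newton method," *Operations Research Letters*, vol. 9, pp. 219–221, 1990.

[3] C.-Y. Hsia, W.-L. Chiang, and C.-J. Lin, "Preconditioned conjugate gradient methods in truncated Newton frameworks for large-scale linear classification," in *Proceedings of ACML*, 2018.

[4] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, "Inexact Newton methods," *SIAM Journal on Numerical Analysis*, vol. 19, pp. 400–408, 1982.

[5] C.-P. Lee, P.-W. Wang, W. Chen, and C.-J. Lin, "Limited-memory common-directions method for distributed optimization and its application on empirical risk minimization," in *Proceedings of SDM*, 2017.

[6] C. W. Royer, M. O'Neill, and S. J. Wright, "A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization," *Mathematical Programming*, vol. 180, pp. 451–488, 2020.

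[7] A. I. Golikov and I. E. Kaporin, "Inexact Newton method for minimization of convex piecewise quadratic functions," arXiv:1901.03245, 2019.

[8] Y. Arjevani and O. Shamir, "Oracle complexity of second-order methods for finite-sum problems," in *Proceedings of ICML*, 2017.

[9] E. de Klerk, F. Glineur, and A. B. Taylor, "On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions," *Optimization Letters*, vol. 11, pp. 1185–1199, 2017.

[10] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

[11] G. Meurant, "On prescribing the convergence behavior of the conjugate gradient algorithm," *Numerical Algorithms*, vol. 84, pp. 1353–1380, 2020.

[12] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, pp. 2833–2852, 2010.

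[13] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, "Fast and near-optimal diagonal preconditioning," arXiv:2008.01722.

[14] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[15] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.
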